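\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{.5em}{}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Sel}{Sel}
\newcommand{\bP}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vFDP}{\mathrm{vFDP}}
\newcommand{\gFDP}{\mathrm{gFDP}}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Cross-validated sparse-group SLOPE: a limit law for false discoveries under independent Gaussian designs}
\author{Claude}
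\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SLOPE and sparse-group SLOPE (SGS) are built around nominal false discovery rate (FDR) levels, but are usually tuned by $K$-fold cross-validation. This manuscript studies the false discoveries that result. The setting is asymptotic, with independent Gaussian predictors, Gaussian noise of unknown variance, groups of a fixed common size and at most $p^{-\delta}\min(n,p)$ active variables. Cross-validation uses at most polylogarithmically many folds, a fine grid and training fits with at most $n$ variables. Whenever cross-validated SLOPE selects $R\geq p^\delta$ variables, its false discovery proportion (FDP) is shown to be $(R/p)^{1/(K-1)}+o_P(1)$, whatever the signal strengths and the nominal level. For SGS with mixing parameter $\alpha$, under two restrictions on the hyperparameters, the same quantity bounds the product $\vFDP^{\alpha}\,\gFDP^{1-\alpha}$ of the variable and group FDPs once $R\to\infty$. The bound is attained by many strong signals of comparable size. Both FDRs tend to zero uniformly if $K=o(\log p)$, and tend to one for such signals if $K/\log p\to\infty$. The bound extends along the regularisation path. This gives a tuning rule that meets prescribed variable and group FDP levels when the number of discoveries diverges.
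\end{abstract}

\section{Introduction}
A linear model $y=\X\beta+\xi$, with $\X\in\mathbb{R}^{n\times p}$, $\xi\sim\mathcal{N}(0,\sigma^2\mathbf{I}_n)$ and large $p$, is commonly fitted with a penalty that sets most coefficients to zero, such as the \textit{lasso} \citep{Tibshirani1996}. When the aim is to find the active variables, the error is naturally measured by the \textit{false discovery proportion} (FDP) and by its mean, the \textit{false discovery rate} (FDR). \textit{SLOPE} \citep{Bogdan2015} matches the sorted coefficients with the Benjamini--Hochberg (BH) critical values, and controls the FDR under orthogonal designs. It is also asymptotically minimax \citep{Su2016}. \textit{Group SLOPE} \citep{Brzyski2019} carries the construction over to groups. \cite{Feser2023} added the two penalties to form \textit{sparse-group SLOPE} (\textit{SGS}), with the aim of controlling the variable and group FDRs together.

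The FDR theory of these methods concerns a value of the tuning parameter $\lambda$ that is computed from $\sigma$. For independent Gaussian predictors, \cite{Kos2020} showed that a fixed inflation of this value sends the FDR of SLOPE to zero, if there are $k$ strong signals with $k/p\to0$ and $k^2\log p/n\to0$. In applications, $\lambda$ is chosen by cross-validation (CV). \cite{Feser2023} found that cross-validated SLOPE and SGS have FDRs far from their nominal levels, and asked how $\lambda$ should be chosen to reach a given level. They later approached the question with Bayesian methods \citep{Feser2026}.

The existing theory of CV for sparse regression is mostly about the lasso. Tuning for prediction need not select the true model \citep{Leng2006}. \cite{Chetverikov2021} bounded the error and the size of the cross-validated model up to logarithmic factors, which is too coarse to determine an FDP. \cite{Miolane2021} treated $p$ proportional to $n$. That smaller training samples favour smaller models goes back to \cite{Shao1993}, and the gap between the optimal lasso penalties for training and full samples is studied in \cite{Boundary2027}. \cite{Luo2024} proposed an estimator of the FDR, to be reported next to the CV curve. None of these works gives the FDP of a cross-validated SLOPE model.

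In this manuscript, that FDP is found for sparse models with independent Gaussian predictors, under the assumptions of Problem \ref{problem}. If $K$-fold cross-validated SLOPE selects $R\geq p^\delta$ variables, then
\begin{equation}\label{eq:law}
\mathrm{FDP}=(R/p)^{1/(K-1)}+o_P(1).
\end{equation}
No condition on signal strength is needed. The nominal level does not appear, and the leading term is observed. For SGS, the same term is an upper bound for a weighted geometric mean of the variable and group FDPs, and it is attained by strong signals of comparable size. The estimator is defined in \S\ref{sec:sgs} and the results are stated in \S\ref{sec:fdr}. In \S\ref{sec:selection} they are turned into a rule for choosing $\lambda$, which answers the question of \cite{Feser2023} in this setting when the number of discoveries diverges. The proofs are given in the appendices.

\section{Cross-validated sparse-group SLOPE}\label{sec:sgs}
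Let the $p=md$ variables be partitioned into $m$ groups of size $d$. For $b\in\mathbb{R}^p$, write $|b|_{(i)}$ for the $i$th largest absolute entry and $\|b\|_{(i)}$ for the $i$th largest Euclidean norm of a group. The SGS norm is
\begin{equation}\label{eq:norm}
J(b)=\alpha\sum_{i=1}^p v_i|b|_{(i)}+(1-\alpha)\sum_{i=1}^m w_i\|b\|_{(i)},\qquad
2\bP(v_i)=\frac{q_vi}{p},\qquad \mathbb{P}(\chi_d>w_i)=\frac{q_gi}{m},
\end{equation}
where $\bP$ is the standard Gaussian upper tail and $q_v,q_g\in(0,1)$ are the nominal levels. These are the usual SLOPE and group SLOPE sequences, with the factor $\sqrt d$ absorbed into $w$. The combination is called SGS Original in \cite{Feser2023}. SLOPE is the case $\alpha=d=1$. The fit is
\begin{equation}\label{eq:fit}
\hat\beta(\lambda)\in\argmin_{b\in\mathbb{R}^p}\Big\{\frac1{2n}\|y-\X b\|_2^2+\lambda J(b)\Big\}.
\end{equation}

\subsection{Cross-validation.}
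The observations are split in advance into $K$ equal folds $(y_f,\X_f)$. Let $\hat\beta^f(\lambda)$ solve (\ref{eq:fit}) without fold $f$, so that $n$ is replaced by $n/\kappa$, where
\[
\kappa=K/(K-1).
\]
If a minimiser is not unique, any measurable choice based on the same sample is taken. A value in a grid $\Lambda$ is \textit{admissible} if each of its training fits has at most $n$ non-zero entries. The CV choice $\hat\lambda$ minimises $\sum_f\|y_f-\X_f\hat\beta^f(\lambda)\|_2^2$ over the admissible values, and is $\max\Lambda$ if there are none. The model is then refitted on all the data.

\section{FDR-control}\label{sec:fdr}
Theorem \ref{thm:upper} bounds the false discoveries for every sparse signal, and Theorem \ref{thm:exact} shows when the bound is exact. Both are proved in \S\ref{app:thms} and refer to the following setting.

\begin{problem}\label{problem}
Fix $\delta\in(0,1/2)$, $A>0$, $d\geq1$, $\alpha\in(0,1]$ and $q_v,q_g\in(0,1)$, with
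\begin{equation}\label{eq:hyper}
dq_v+q_g<1,\qquad (1-\alpha)\sqrt d<1,
\end{equation}
and let $p\to\infty$. Suppose that $y=\X\beta+\xi$, where $\X$ has independent $\mathcal{N}(0,1)$ entries and $\xi\sim\mathcal{N}(0,\sigma^2\mathbf{I}_n)$ is independent of $\X$. Suppose that $\beta$ has at most $k$ non-zero entries, with
\[
1\leq k\leq p^{-\delta}\min(n,p),\qquad 2\leq K\leq(\log p)^A.
\]
The grid $\Lambda$ is deterministic, has at most $p^A$ points, and meets every interval $[t,t+t/\log^2p]$ with $t\sqrt n/\sigma\in[1/2,2]$. Find the number of false discoveries of the cross-validated model.
\end{problem}

For SLOPE, $q_g$ plays no role and (\ref{eq:hyper}) allows every $q_v\in(0,1)$. For SGS, it holds for example with $\alpha=0.95$, $q_v=q_g=0.1$ and $d\leq8$. A long geometric grid satisfies the last assumption over a very wide range of $\sigma$.

Let $R_v(\lambda)$ and $R_g(\lambda)$ be the numbers of variables and groups selected by $\hat\beta(\lambda)$, and let $V_v(\lambda)$ and $V_g(\lambda)$ be the numbers of these on which $\beta$ vanishes. Then $\vFDP=V_v/\max(R_v,1)$ and $\gFDP=V_g/\max(R_g,1)$, with means vFDR and gFDR. On the part of the grid $\hat\Lambda=\{\lambda\in\Lambda:\lambda\geq\hat\lambda/\sqrt\kappa\}$, define
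\begin{equation}\label{eq:vhat}
\nu(\lambda)=\kappa\frac{\lambda^2}{\hat\lambda^2}-1,\qquad
\hat V(\lambda)=R_v^{\alpha}R_g^{1-\alpha}\Big(\frac{R_v}{p}\Big)^{\nu(\lambda)},
\end{equation}
with $\hat V=0$ if $R_v=0$. Note that $\nu(\hat\lambda)=1/(K-1)$, and that the formula does not involve $\sigma$, $k$, $q_v$ or $q_g$.

\subsection{FDR theorems.}
All limits are uniform over $\sigma>0$ and over the signals allowed.

\begin{theorem}\label{thm:upper}
In Problem \ref{problem}, let $\eps>0$ and let $\omega_p\to\infty$ arbitrarily slowly. With probability tending to one,
\[
V_g(\lambda)\leq V_v(\lambda)\leq\hat V(\lambda)+\eps R_v(\lambda)\quad\text{for all }\lambda\in\hat\Lambda\text{ with }R_v(\lambda)\geq\omega_p.
\]
If $K=o(\log p)$, then vFDR and gFDR tend to zero at $\hat\lambda$, and at any larger grid value chosen from the data, with no condition on $R_v$.
\end{theorem}

The last statement covers the one-standard-error (1se) rule.

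\begin{definition}\label{def:strong}
The signal is \emph{strong} if it has exactly $k\geq p^\delta$ non-zero entries, each of size at least $C_*\sigma\sqrt{\log p/n}$, and $\|\beta\|_1^2\geq\delta k\|\beta\|_2^2$. Here $C_*$ is a sufficiently large constant, depending only on the fixed parameters of Problem \ref{problem}.
\end{definition}

\begin{theorem}\label{thm:exact}
In Problem \ref{problem}, let $\eps>0$. With probability tending to one,
\[
|V_v(\lambda)-\hat V(\lambda)|+|V_g(\lambda)-\hat V(\lambda)|\leq\eps R_v(\lambda)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] for SLOPE with arbitrary signal strengths, at all grid values $\lambda\geq\hat\lambda$ with $R_v(\lambda)\geq p^\delta$;
\item[(ii)] for SGS with a strong signal, at all $\lambda\in\hat\Lambda$ with $R_v(\lambda)\geq p^\delta$.
\end{enumerate}
\end{theorem}

Case (i) at $\lambda=\hat\lambda$ is Equation (\ref{eq:law}). Case (ii) determines both FDPs of SGS.

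\begin{corollary}\label{cor:law}
In Problem \ref{problem}, suppose the signal is strong and has $s$ active groups. Then $\hat\beta(\hat\lambda)$ selects every active variable with probability tending to one, and
\[
\vFDP^{\alpha}\,\gFDP^{1-\alpha}=\Big(\frac kp\Big)^{1/(K-1)}+o_P(1),\qquad
\gFDP=\frac{\vFDP}{\vFDP+(1-\vFDP)s/k}+o_P(1).
\]
In particular, both FDRs tend to one if $K/\log p\to\infty$.
\end{corollary}

For a strong signal, cross-validated SLOPE therefore has limiting FDR $q\in(0,1)$ when $K\sim\log(p/k)/\log(1/q)$, whichever $q_v$ was used.

\subsection{Why the nominal levels disappear.}
The following sketch, for SLOPE, is only a guide to the proofs. Multiplying the BH weights by $\mu\approx1$ changes the level at rank $r$ from $q_v$ to about $q_v(r/p)^{\mu^2-1}$. Let $r_*$ be the rank at which signal and noise produce equally many exceedances. If the level at $r_*$ is below one, lowering $\mu$ removes more bias than it adds variance. If it is above one, the weights lie below the order statistics of the noise until far beyond rank $r_*$, and the prediction error rises sharply. CV therefore sets the level at $r_*$ to one in the training samples. Refitting at the same $\lambda$ multiplies $\mu^2$ by $\kappa$, which lowers the level to $(r_*/p)^{1/(K-1)}$.

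An FDP strictly between zero and one depends on changes in $\lambda$ of relative order $1/\log p$. The main work is thus to locate $\hat\lambda$ to relative accuracy $o(1/\log p)$, for a non-separable penalty.

\section{Model selection}\label{sec:selection}
Since Theorem \ref{thm:upper} holds simultaneously along the path, $\hat V$ can be used to choose $\lambda$. Algorithm \ref{alg} does so for target levels $\bar q_v,\bar q_g\in(0,1)$. It needs only the CV choice and the full-data path.

\begin{algorithm}[H]
\caption{Calibrated cross-validation for SGS}\label{alg}
\begin{algorithmic}
\State \textbf{input:} $y,\X,\Lambda,K,\bar q_v,\bar q_g$.
\State Compute $\hat\lambda$ by $K$-fold CV.
\State Compute $\hat V(\lambda)$ for $\lambda\in\hat\Lambda$ using Equation (\ref{eq:vhat}).
\State Let $\tilde\lambda$ be the smallest $\lambda\in\hat\Lambda$ with $\hat V(\lambda)\leq\min\{\bar q_vR_v(\lambda),\,\bar q_gR_g(\lambda)\}$.
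\State \textbf{output:} $\hat\beta(\tilde\lambda)$, or the null model if there is no such value.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
In Problem \ref{problem}, for every $\eps>0$ and $\omega_p\to\infty$, the output of Algorithm \ref{alg} satisfies
\[
\mathbb{P}\big(R_v\geq\omega_p\text{ and }\max\{\vFDP/\bar q_v,\ \gFDP/\bar q_g\}>1+\eps\big)\to0.
\]
If the signal is strong, it contains every active variable with probability tending to one, and the maximum tends to one in probability.
\end{corollary}

\section{Discussion}
Under independent Gaussian designs, CV replaces the nominal levels of SLOPE and SGS by a level set by the number of folds. With few folds, both FDRs vanish in the limit. With many more than $\log p$ folds and a strong signal, almost every discovery is false. The protection comes entirely from reusing $\lambda$ on a larger sample: by Theorem \ref{thm:exact}(ii), refitting at the lower end of $\hat\Lambda$ gives FDPs tending to one for a strong signal, even for fixed $K$.

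This does not conflict with the high FDRs that \cite{Feser2023} report for ten folds. Read heuristically, Equation (\ref{eq:law}) gives $0.72$ for $K=10$ and $R/p=0.05$, and falls to $0.1$ only at $R/p=10^{-9}$. The error terms in the proofs decay logarithmically, and no claim is made about finite-sample accuracy.

Correlated predictors, groups of unequal or growing size, the Binomial loss and the modified penalty sequences of \cite{Feser2023} are not covered. For SGS with weak signals, only the upper bound is proved. The FDR of models with a bounded number of discoveries is not determined when $K$ is of order $\log p$ or larger.

\appendix
\section{Definitions}\label{app:defs}

\subsection{Conventions.}
Write $\ell=\log p$, $\ell_r=\log(p/r)$ and $N=\lceil kp^{\delta/3}\rceil$, and define $\zeta_r$ by $2p\bP(\zeta_r)=r$. Unmarked norms are Euclidean, and $S$ is the support of $\beta$. The positive constants $c,C$ depend on the fixed parameters of Problem \ref{problem}, and $c_\eps,C_\eps$ also on a small fixed $\eps>0$. The symbol $\eta$ denotes a deterministic sequence that is smaller than every power of $1/\ell$. All of these may change from line to line.

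An event is \textit{very likely} if it fails with probability at most $\eta$. As $K\leq\ell^A$, an event that is very likely in each training sample is very likely in all of them together. The proofs work on such events without repeating this.

\subsection{Standard units.}
Consider the full sample or one training sample, of size $n'$, and denote its design and noise by $\X$ and $\xi$. Put
\[
\theta=\frac{\sqrt{n'}}\sigma\beta,\quad x=\frac{\sqrt{n'}}\sigma\hat\beta(\lambda),\quad h=x-\theta,\quad \mu=\frac{\sqrt{n'}}\sigma\lambda,\quad z=\frac{\X^\top\xi}{\|\xi\|},\quad Z=\theta+z.
\]
Then $z\sim\mathcal{N}(0,\mathbf{I}_p)$, and very likely $\|z\|_\infty\leq3\sqrt\ell$. The number $\mu$ is called the \textit{scale}. With $\mathbf{W}=\X^\top\X/n'-\mathbf{I}$, the error $h$ minimises
\begin{equation}\label{eq:std}
\tfrac12h^\top(\mathbf{I}+\mathbf{W})h-\langle\tilde z,h\rangle+\mu J(\theta+h),\qquad \tilde z=\frac{\|\xi\|}{\sigma\sqrt{n'}}z=\big(1+O(\sqrt{\ell/n})\big)z.
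\end{equation}
If $\hat\mu$ is the training scale of $\hat\lambda$, the full-sample scale of $\lambda$ satisfies
\begin{equation}\label{eq:scales}
\mu^2=(1+\nu(\lambda))\,\hat\mu^2 .
\end{equation}

Let $\prox_{\mu J}(Y)$ be the minimiser of $\frac12\|Y-x\|^2+\mu J(x)$. A \textit{proximal fit} at scale $\mu$ is any vector
\[
x=\prox_{\mu J}(Z+\Delta)\quad\text{with}\quad\|\Delta\|_\infty\leq\mu p^{-\delta/5}.
\]
Its counts are written $R=R_v$, $R_g$, $V=V_v$ and $V_g$, so that $R_g\leq R\leq dR_g$ and $V_g\leq V$. A count of zero is replaced by one when used as a rank. With $\tau(i,j)=\alpha v_i+(1-\alpha)w_j$, the \textit{thresholds} of the fit are
\[
a=\mu\alpha v_R,\qquad b=\mu(1-\alpha)w_{R_g},\qquad T=a+b=\mu\tau(R,R_g),
\]
and $\Psi=2p\bP(T)$.

\subsection{Open groups.}
Let $\mathcal{K}(a,b)=aB_\infty+bB_2\subset\mathbb{R}^d$, where $B_\infty$ and $B_2$ are unit balls. A group $G$ is \textit{open} for $Y$ at $(a,b)$ if $Y_G\notin\mathcal{K}(a,b)$, that is, if $Y_G$ is at distance more than $b$ from $aB_\infty$. Let $\Sel(Y;a,b)$ be the set of variables $j$ in open groups with $|Y_j|>a$. The distance from $\theta_G$ to the complement of $\mathcal{K}(a,b)$ is
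\begin{equation}\label{eq:depth}
D_G(a,b)=\Big(\min_{\|e\|=1}\{a\|e\|_1+b-\langle e,\theta_G\rangle\}\Big)_+ .
\end{equation}
That complement contains a half-space at distance $D_G$ from $\theta_G$, so
\begin{equation}\label{eq:open}
\bP(D_G)\leq\mathbb{P}(Z_G\notin\mathcal{K}(a,b))\leq\mathbb{P}(\chi_d\geq D_G).
\end{equation}
The two bounds differ by a factor of at most $\ell^C$ if $D_G=O(\sqrt\ell)$, and by a factor of two if $d=1$.

\subsection{Concentration.}
Three standard facts are used.
\begin{itemize}
\item[(C1)] Among any $p^{O(1)}$ sums of independent variables with values in $[0,9\ell]$, very likely each equals $1+o(1)$ times its mean, plus $O(\ell^3)$. This is Bernstein's inequality. It is applied at thresholds in $\ell^{-2}\mathbb{Z}\cap[0,\ell]$, and extends to random thresholds by monotonicity.
\item[(C2)] Let $U(t)=|\{j\notin S:|z_j|>t\}|$. Then $\mathbb{P}(\sup_tU(t)/(2p\bP(t))\geq M)\leq1/M$ \citep{Daniels1945}. Also, $\sup_t\{U(t)-(1+\eps)2p\bP(t)\}$ is bounded above in probability, by summing Chernoff's bound over $t=\zeta_1,\zeta_2,\dots$.
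\item[(C3)] The singular values of an $i\times j$ standard Gaussian matrix are within $\sqrt j+t$ of $\sqrt i$, except with probability at most $2e^{-t^2/2}$ \citep{Davidson2001}.
\end{itemize}

\section{FDR-control proofs}\label{app:thms}

\subsection{Lemmas.}
Seven lemmas are needed, and they are proved in \S\ref{app:lemmas}. The first two are deterministic.

\begin{lemma}\label{lem:support}
If $x=\prox_{\mu J}(Y)$ has thresholds $a,b$, then $\supp x=\Sel(Y;a,b)$. The vector $u=Y-x$ satisfies $\|u\|_\infty\leq\mu\tau(1,1)$ and $u_j\sgn(x_j)\geq a$ for $j\in\supp x$. If $j$ is the only selected variable in its group, then $u_j\sgn(x_j)\geq T$.
\end{lemma}

\begin{lemma}\label{lem:tail}
There is a function $\gamma(t)=\gamma_0+\gamma_1\log t$, with $\gamma_1=(1-\alpha)(d-1)/2$ and with $\gamma_0>0$ if $\gamma_1=0$, such that
\[
2p\bP(\mu\tau(R,R_g))=R^\alpha R_g^{1-\alpha}\exp\{(1-\mu^2)\ell_R-\gamma(\ell_R)+o(1)\}
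\]
uniformly for $R_g\leq R\leq dR_g$, $\ell_R\geq\sqrt\ell$ and $\mu^2=1+O(\log\ell/\ell)$. In this range, each of $v_R$, $w_{R_g}$ and $\zeta_R$ equals $\sqrt{2\ell_R}+O(\log\ell_R/\sqrt{\ell_R})$.
\end{lemma}

For $1\leq r\leq N$, define
\[
\mu_r^2=1-\frac{\gamma(\ell_r)}{\ell_r},\qquad \varphi_r(R)=(1-\mu_r^2)\ell_R-\gamma(\ell_R),\qquad H=\exp\Big\{\frac{\eps\ell}{\gamma(\ell)}\Big\}.
\]
Thus $\mu_r$ is the scale at which the level at rank $r$ is one, and it decreases with $r$. The factor $H$ exceeds every power of $\ell$ and is at most $p^{C\eps}$. Since $1\leq\ell/\ell_r\leq2/\delta$, we have $\gamma(\ell_r)/\gamma(\ell)\to1$. Substitution then gives, for bounded $t$ and small $\eps$,
\begin{equation}\label{eq:phi1}
\varphi_r(R)=-t\eps\ell/\ell_r+o(1)\quad\text{if }R=rH^t\ell^{O(1)}.
\end{equation}
As a function of $\ell_R$, $\varphi_r$ is convex, vanishes at $\ell_r$, and is at most $-c$ at $\sqrt\ell$. Hence, when $\ell_R\geq\sqrt\ell$,
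\begin{equation}\label{eq:phi2}
\varphi_r(R)\leq0\ \text{ for }R\geq r,\qquad \varphi_r(R)\leq-c_\eps\ \text{ for }R\geq rH.
\end{equation}

The next two lemmas count the false and the true selections of a proximal fit.

\begin{lemma}\label{lem:false}
Very likely, every proximal fit with $\mu\geq\mu_N$ and $\ell_R\geq\sqrt\ell$ selects at most $\eta R$ null variables with $|z_j|\leq T-4/\ell$. Moreover, both $V$ and $V_g$ equal $(1+o(1))\Psi+o(R)+O(\ell^3)$.
\end{lemma}

\begin{lemma}\label{lem:true}
There are a constant $c_0\in(0,\delta/3]$ and a deterministic $r_*=r_*(\theta)\in[1,k]$ such that, very likely, every proximal fit with $\mu\geq\mu_N$ satisfies
\begin{align}
R-V&\leq\ell^C\max(R,r_*)^{1-c_0}r_*^{c_0},\label{eq:trueup}\\
\max(R,1)&\geq\ell^{-C}r_*\quad\text{if }\mu^2\leq1+\log\ell/\ell.\label{eq:truelow}
\end{align}
For $t\geq1$ we have $r_*(t\theta)\geq r_*(\theta)$, and the ratio is bounded if $t=1+O(1/\ell)$. For a strong signal with $s$ active groups, $r_*=s/2$ in every sample.
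\end{lemma}

The regression fits are proximal fits, as long as the scale is not too small.

\begin{lemma}\label{lem:reduce}
Very likely, for all $r\in[r_*,N/H]$ and all grid scales $\mu\geq\mu_r$, the minimiser of (\ref{eq:std}) is unique, and $x=\theta+h$ is a proximal fit with $R\leq rH$.
\end{lemma}

The last two lemmas locate the CV choice. In them and in the rest of this section, $r_*$ refers to the training samples, and $r_*'\geq r_*$ to the full sample.

\begin{lemma}\label{lem:cvlow}
For every small fixed $\eps>0$, very likely $\hat\mu\geq\mu_{r_*H}$.
\end{lemma}

\begin{lemma}\label{lem:cvup}
Suppose that either (i) $\alpha=d=1$ and $r_*\geq p^{\delta/2}$, or (ii) the signal is strong. For every small fixed $\eps>0$, very likely $\hat\mu\leq\mu_{r_*/H}$.
\end{lemma}

\subsection{Upper bound.}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\lambda\in\hat\Lambda$, with full-sample scale $\mu$, and put $r=r_*H$. By (\ref{eq:scales}) and Lemma \ref{lem:cvlow}, $\mu^2\geq(1+\nu)\mu_r^2$, and $\mu_r\geq\mu_{r_*'H}$. So by Lemma \ref{lem:reduce} the fit is a proximal fit with
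\begin{equation}\label{eq:size}
R\leq r_*'H^2\leq kH^2\leq p^{1-\delta/2}.
\end{equation}
Assume $R\geq1$, as otherwise there are no false discoveries. We claim that
\begin{equation}\label{eq:key}
2p\bP(T-4/\ell)\leq e^{C\eps}\hat V+o(R).
\end{equation}
If $\mu^2\geq1+\log\ell/\ell$, the left side is $o(R)$, by monotonicity and Lemma \ref{lem:tail} at $\mu^2=1+\log\ell/\ell$. Otherwise $\nu=O(\log\ell/\ell)$, and the exponent in Lemma \ref{lem:tail} is at most $\varphi_r(R)-\nu\ell_R+o(1)$. By (\ref{eq:truelow}), $R\geq\ell^{-C}r/H$, so (\ref{eq:phi1}) and (\ref{eq:phi2}) give $\varphi_r(R)\leq C\eps$. The shift by $4/\ell$ costs a factor $1+o(1)$, which proves (\ref{eq:key}).

By Lemma \ref{lem:false}, $V\leq U(T-4/\ell)+\eta R$. The second part of (C2), together with (\ref{eq:key}) and $\hat V\leq R$, gives $V\leq\hat V+C\eps R+O_P(1)$ simultaneously over $\hat\Lambda$. As $\eps$ is arbitrary and $\omega_p\to\infty$, the first statement follows.

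If $\lambda\geq\hat\lambda$ and $K=o(\ell)$, then (\ref{eq:size}) gives $\hat V/R\leq p^{-\delta/(2K)}\to0$. By (\ref{eq:key}) and the first part of (C2), the largest vFDP over these $\lambda$ tends to zero in probability. Since $\gFDP\leq d\cdot\vFDP$ and both are bounded, both FDRs tend to zero.
\end{proof}

\subsection{Limit law.}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Theorem \ref{thm:upper}, it suffices to show that $V_g\geq\hat V$ up to an arbitrarily small multiple of $R$. Fix a large $M$. If $\nu>M/\ell$, then $\hat V\leq e^{-\delta M/2}R$ by (\ref{eq:size}), and there is nothing more to prove.

Let $\nu\leq M/\ell$. Then $r_*'=O(r_*)$ by Lemma \ref{lem:true}: in case (i) because $\kappa-1\leq\nu$, and in case (ii) because both equal $s/2$. So $R\geq p^\delta$ and (\ref{eq:size}) force $r_*\geq p^{\delta/2}$, and Lemma \ref{lem:cvup} applies. With Lemma \ref{lem:cvlow}, it gives $\hat\mu=\mu_r$ for some $r\in[r_*/H,r_*H]$. By (\ref{eq:truelow}) and (\ref{eq:size}), $R=rH^t\ell^{O(1)}$ with $|t|\leq3$. Equations (\ref{eq:scales}) and (\ref{eq:phi1}) and Lemma \ref{lem:tail} now give
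\[
\Psi=R^\alpha R_g^{1-\alpha}\exp\{\varphi_r(R)-\nu\ell_R+o(1)\}\geq e^{-C\eps}\hat V .
\]
By Lemma \ref{lem:false}, $V_g\geq\hat V-C\eps R$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:law} and \ref{cor:alg}]
Let the signal be strong, and take $\lambda\in\hat\Lambda$ with $\nu\leq1$. Then $\mu\leq2$ by Lemma \ref{lem:cvup}, so every active variable is selected by Lemma \ref{lem:support}. Hence $R=k+V$ and $R_g=s+V_g$. As (\ref{eq:size}) holds for every small $\eps$, we have $\log(R/k)=o_P(\ell)$, and so $(R/p)^\nu=(k/p)^\nu+o_P(1)$. Theorem \ref{thm:exact} then gives both equations of Corollary \ref{cor:law}, with $\nu$ in place of $1/(K-1)$, uniformly over these $\lambda$. Corollary \ref{cor:law} is the case $\lambda=\hat\lambda$.

The first statement of Corollary \ref{cor:alg} follows from Theorem \ref{thm:upper} and $R\leq dR_g$. For the second, the constraint in Algorithm \ref{alg} fails at the first point of $\hat\Lambda$, where $\nu=O(\ell^{-2})$. It holds once $\nu$ exceeds a large multiple of $1/\ell$, so $\nu(\tilde\lambda)=O(1/\ell)$. Since $s/k\in[1/d,1]$, the two equations express both FDPs as uniformly continuous functions of $(k/p)^\nu$, up to $o_P(1)$. This quantity changes by $o(1)$ between $\tilde\lambda$ and the preceding grid point. There the constraint fails, so by Theorem \ref{thm:exact} one FDP is at least its target minus $o_P(1)$.
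\end{proof}

\section{Lemma proofs}\label{app:lemmas}

\subsection{Thresholds.}
\begin{proof}[Proof of Lemma \ref{lem:support}]
Write $u=u^v+u^g$, where the terms are subgradients at $x$ of the two sorted norms in $\mu J$. A subgradient of a sorted norm is an average of assignments of the weights that respect the order of the magnitudes. This gives the bound on $\|u\|_\infty$. It also gives $u^v_j\sgn(x_j)\geq a$ if $x_j\neq0$, and $|u_j^v|\leq a$ otherwise. Likewise, $u^g_G=b_Gx_G/\|x_G\|$ with $b_G\geq b$ if $x_G\neq0$, and $\|u^g_G\|\leq b$ otherwise. The lower bounds on $u_j\sgn(x_j)$ follow.

If $x_G=0$, then $Y_G=u_G\in\mathcal{K}(a,b)$. If $x_G\neq0$, its zero entries have $|Y_j|\leq a$, and the others have $|Y_j|-a\geq|x_j|(1+b/\|x_G\|)$. The distance from $Y_G$ to $aB_\infty$ is then at least $\|x_G\|+b$, so $G$ is open.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
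As $t\to\infty$, $\bP(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ and $\mathbb{P}(\chi_d>t)\sim c_dt^{d-1}\,2\bP(t)$, where $c_d>0$ and $c_1=1$. This gives the three quantile expansions, and
\[
2p\bP(v_R)=q_vR,\qquad 2p\bP(w_{R_g})=(1+o(1))\frac{dq_gR_g}{c_d(2\ell_R)^{(d-1)/2}}.
\]
The second derivative of $\log\bP$ is bounded and $v_R-w_{R_g}=o(1)$. So $2p\bP(\tau)$ is $1+o(1)$ times the geometric mean of these two quantities, with weights $\alpha$ and $1-\alpha$. This defines $\gamma$. If $\gamma_1=0$, then $\gamma_0=-\alpha\log q_v-(1-\alpha)\log q_g>0$. Finally,
\[
\log\bP(\mu\tau)-\log\bP(\tau)=(1-\mu^2)\tau^2/2+o(1)=(1-\mu^2)\ell_R+o(1).\qedhere
\]
\end{proof}

\subsection{False selections.}
A null variable below $T$ can be selected with help from the rest of its group. The next proof shows that this is much less likely than the group opening at all, whatever signal the group carries.

\begin{proof}[Proof of Lemma \ref{lem:false}]
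\textit{Step 1.} Take any $a>0$ and $b\geq0$. Let $j\in G$ be a null variable in $\Sel(Z;a,b)$ with $|z_j|\leq a+b$, and write $D=D_G(a,b)$. We show that
\begin{equation}\label{eq:tip}
\|z_G\|^2\geq D^2+a^2 .
\end{equation}
By (\ref{eq:depth}), $D\leq a+b$. Put $t=|z_j|-a\in(0,b]$ and $F=b-\sqrt{b^2-t^2}$, so that $F\leq t$ and $t^2=2bF-F^2$. After its $j$th entry is set to zero, $Z_G$ is at distance more than $b-F$ from $aB_\infty$. Moving it a further distance $F$ away from $aB_\infty$ takes it outside $\mathcal{K}(a,b)$. As $\theta_j=0$, this gives $D\leq\|z_{G\setminus j}\|+F$, so
\[
\|z_G\|^2\geq(a+t)^2+(D-F)_+^2 .
\]
If $D<F$, then (\ref{eq:tip}) follows from $F\leq t$. Otherwise the right side is at least
\[
(a+t)^2+D^2-2(a+b)F+F^2=D^2+a^2+2a(t-F)\geq D^2+a^2.
\]

\textit{Step 2.} Fix $(a',b')\in\ell^{-1}\mathbb{Z}^2$ with $\ell^{1/5}\leq a'\leq4\sqrt\ell$ and $0\leq b'\leq C\sqrt\ell$. Let $B$ count the groups that satisfy (\ref{eq:tip}) at $(a',b')$. Let $L$ count the groups that are open for $Z$ at $(a'+3/\ell,b'+3/\ell)$. Put $\eta_0=\exp(-\ell^{1/3})$. By (\ref{eq:depth}) and (\ref{eq:open}),
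\[
\mathbb{E}B\leq\ell^Ce^{-a'^2/2}\sum_G\bP(D_G(a',b'))\leq\eta_0^3\,\mathbb{E}L .
\]
By Markov's inequality, $B\leq\eta_0^2\,\mathbb{E}L$ except with probability $\eta_0$. If $\mathbb{E}L<1/\eta_0$, this means $B=0$. Otherwise, Chebyshev's inequality gives $L\geq\mathbb{E}L/2$ except with probability $4\eta_0$. So very likely $B\leq\eta L$ for all $O(\ell^3)$ pairs $(a',b')$.

\textit{Step 3.} The thresholds of the fit satisfy $a\geq c\mu\ell^{1/4}$ and $b\leq Ca$. If $a>4\sqrt\ell$, no null variable is selected and $\Psi\leq1$, so the lemma holds. Otherwise $\|\Delta\|_\infty\leq\eta$, and Lemma \ref{lem:support} gives
\[
\Sel(Z;a+\eta,b)\subset\supp x\subset\Sel(Z;a-\eta,b).
\]
Round $(a-\eta,b)$ down to a pair $(a',b')$ of Step 2, so that $L\leq R_g$. By Step 1, at most $dB\leq\eta R$ selected null variables have $|z_j|\leq T-4/\ell$. Hence $V\leq U(T-4/\ell)+\eta R$. In the other direction, $V_g$ is at least the number of null groups with $\|z_G\|_\infty>T+\eta$. This number and $U(T-4/\ell)$ both equal $(1+o(1))\Psi+O(\ell^3)$ by (C1).
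\end{proof}

\subsection{True selections.}
\begin{proof}[Proof of Lemma \ref{lem:true}]
Write $D_G(t)=D_G(\alpha t,(1-\alpha)t)$, and define
\[
M(r)=\sum_{G\text{ active}}\bP(D_G(\zeta_r)),\qquad r_*=\sup\big(\{r\in[1,k]:M(r)\geq r\}\cup\{1\}\big).
\]
The function $M$ is continuous and at most $k/2$. So $M(r_*)\leq r_*$, with equality if $r_*>1$.

\textit{Step 1.} Suppose $D=D_G(t)>0$, and let $e$ attain the minimum in (\ref{eq:depth}). Comparison with coordinate vectors gives $\|\theta_G\|_\infty\leq t-D$. Hence
\[
D\geq\alpha t\|e\|_1+(1-\alpha)t-\|e\|_1(t-D),\quad\text{that is,}\quad(\|e\|_1-1)\big(D-(1-\alpha)t\big)\leq0 .
\]
So either $\|e\|_1=1$ or $D\leq(1-\alpha)t$. The function $D_G$ is Lipschitz, with derivative at most $\alpha\|e\|_1+1-\alpha\leq\sqrt d$. The Gaussian hazard rate at $t\geq0$ lies in $[t,t+1]$. Therefore $f_G(t)=\log\{\bP(D_G(t))/\bP(t)\}$ satisfies, almost everywhere,
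\[
f_G\leq(t-D_G)(t+1),\qquad f_G'\geq\min\big\{t-D_G,\ (1-(1-\alpha)\sqrt d)\,t\big\}-\sqrt d .
\]
By (\ref{eq:hyper}), on $[\zeta_N,\zeta_1]$ we have $f_G'\geq c\sqrt\ell$ wherever $f_G\geq\delta\ell/4$.

\textit{Step 2.} Let $1\leq r\leq r'\leq N$ with $M(r')/r'\geq p^{-\delta/2}$. Note that $M(r')/r'=\sum_Ge^{f_G(\zeta_{r'})}/(2p)$, where the sum is over the active groups. Those with $f_G(\zeta_{r'})<\delta\ell/4$ contribute at most $p^{-3\delta/4}$, which is less than half of the total. Step 1 applies to the others, and $\zeta_r-\zeta_{r'}\geq c\log(r'/r)/\sqrt\ell$. So for some $c_0\in(0,\delta/3]$,
\[
\frac{M(r)}r\geq\frac12\Big(\frac{r'}r\Big)^{c_0}\frac{M(r')}{r'} .
\]
Taking one of the two ranks to be $r_*$ gives
\begin{equation}\label{eq:growth}
M(r)\leq2r^{1-c_0}r_*^{c_0}\quad(r_*\leq r\leq N),\qquad M(r)\geq\tfrac12r^{1-c_0}r_*^{c_0}\quad(1\leq r\leq r_*,\ r_*>1).
\end{equation}
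The first bound is automatic when $M(r)/r<p^{-\delta/2}$.

\textit{Step 3.} Suppose $R\leq N$ and $\mu_N^2\leq\mu^2\leq1+\log\ell/\ell$. By Lemmas \ref{lem:support} and \ref{lem:tail}, the set of selected groups lies between the sets of groups open for $Z$ at $(\alpha t,(1-\alpha)t)$, for $t=\zeta_R\pm C\log\ell/\sqrt\ell$. By (\ref{eq:open}) and (C1),
\[
\ell^{-C}M(R)-C\ell^3\leq R-V\leq\ell^C(M(R)+1).
\]
The upper bound persists for larger $\mu$, since the thresholds only increase. Together with (\ref{eq:growth}), this gives (\ref{eq:trueup}) and (\ref{eq:truelow}). If $R>N$, both are immediate from $k\leq Rp^{-\delta/3}$.

\textit{Step 4.} By (\ref{eq:depth}), replacing $\theta$ by $t\theta$ with $t\geq1$ cannot increase any $D_G$, so it cannot decrease $r_*$. If $t=1+O(1/\ell)$, each $D_G$ changes by $O(\ell^{-1/2})$, because $D_G>0$ forces $\|\theta_G\|\leq C\sqrt\ell$. Then $M$ changes by a bounded factor, and so does $r_*$ by (\ref{eq:growth}). For a strong signal every active group has $D_G=0$, so $M\equiv s/2$.
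\end{proof}

\subsection{Reduction to proximal fits.}
Approximations of regression estimators by proximal maps, in Euclidean norm, were given by \cite{Su2016} and \cite{Bellec2019}. A bound for each coordinate is needed here. The restriction to a set $E$ below follows the resolvent sets of \cite{Su2016}, and the removal of one column follows \cite{Javanmard2018}.

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
\textit{Step 1: every proximal fit with $\mu\geq\mu_r$ has $R\leq rH$.} Suppose that $R>rH$ and $\ell_R\geq\sqrt\ell$. Lemmas \ref{lem:tail} and \ref{lem:false} and Equation (\ref{eq:phi2}) give $V\leq(e^{-c_\eps}+o(1))R$. Equation (\ref{eq:trueup}) gives $R-V=o(R)$, a contradiction.

Suppose instead that $\ell_R<\sqrt\ell$, and put $\mu'=(1-1/\ell)\mu_N$. A null group with $\|z_G\|_\infty\leq\mu'v_R$ and $\|z_G\|\leq\mu'w_{R_g}$ is not selected, because $(\alpha z_G+\Delta_G)+(1-\alpha)z_G\in\mathcal{K}(a,b)$. Here $v_R^2$ and $w_{R_g}^2$ are $O(\sqrt\ell)$, so the factor $\mu'$ changes the two tail probabilities by a factor $1+o(1)$. By (C1) and $k=o(R_g)$,
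\[
R_g\leq k+(1+o(1))(q_vR+q_gR_g)\leq(dq_v+q_g+o(1))R_g,
\]
which contradicts (\ref{eq:hyper}).

\textit{Step 2: a flattened penalty.} Let $J_N$ be the norm (\ref{eq:norm}) with weights $v_{\min(i,N)}$ and $w_{\min(i,N)}$. Then $J_N\geq J$, with equality on vectors with at most $N$ non-zero entries. Let $E$ be the union of the active groups and the groups with $\|z_G\|>(1-1/\ell)\mu_N\tau(N,N)$. By Lemma \ref{lem:tail} and (C1), $|E|\leq N\ell^C$.

Write $\X=\xi z^\top/\|\xi\|+\tilde\X$. Given $(\xi,z)$, the set $E$ is fixed and the columns of $\tilde\X$ are independent standard Gaussian vectors in $\xi^\perp$. Also,
\[
\mathbf{W}=zz^\top/n'+(\tilde\X^\top\tilde\X/n'-\mathbf{I}).
\]
Put $\eta_1=\ell^Cp^{-\delta/3}$, where $C$ may grow from line to line. As $N/n\leq2p^{-2\delta/3}$, (C3) shows that the submatrix of $\mathbf{W}$ on $E\cup\{j\}$ has operator norm at most $\eta_1$, for every $j$.

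Fix a grid scale $\mu\geq\mu_N$. Let $h$ minimise (\ref{eq:std}), with $J_N$ in place of $J$, over the vectors supported on $E$. Let $\mathbf{W}^j$ be $\mathbf{W}$ with row and column $j$ set to zero. Let $h^j$ be the corresponding minimiser, taken to be zero if $\mathbf{I}+\mathbf{W}^j$ is not positive definite on $E$. The entries of $\tilde z$ and of the subgradients of $\mu J_N$ are $O(\mu\sqrt\ell)$. So the optimality conditions give $\|h^j\|\leq C\mu\sqrt{\ell|E|}$ and $|h^j_j|\leq C\mu\sqrt\ell$. Now
\[
\sum_{i\neq j}W_{ji}h_i^j=\frac{z_j\langle z_{-j},h^j_{-j}\rangle}{n'}+\frac{\tilde\X_j^\top\tilde\X_{-j}h^j_{-j}}{n'} .
\]
The first term is at most $\mu\eta_1$ in absolute value. As $h^j$ does not depend on $\tilde\X_j$, the second is conditionally a centred Gaussian, with standard deviation at most $2\|h^j\|/\sqrt{n'}$. So it too is at most $\mu\eta_1$, for all $j$ and all grid scales together. Strong convexity gives
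\[
\|h-h^j\|\leq2\|(\mathbf{W}-\mathbf{W}^j)_{EE}\,h^j_E\|\leq\mu\eta_1,
\]
and hence $|(\mathbf{W}h)_j|\leq\mu\eta_1$ for every $j$. Therefore $\Delta=\tilde z-z-\mathbf{W}h$ satisfies $\|\Delta\|_\infty\leq\mu p^{-\delta/4}$.

The negative gradient of the quadratic part at $h$ is $u=z+\Delta-h$. Each group outside $E$ has $\|u_G\|<\mu\tau(N,N)$, whereas every vector $t$ satisfies
\[
J_N(t)\geq J_N(t_E)+\tau(N,N)\sum_{G\not\subset E}\|t_G\| .
\]
So $x=\theta+h$ is the unique solution of the flattened problem over all of $\mathbb{R}^p$. Its optimality condition reads $x=\prox_{\mu J_N}(Z+\Delta)$.

\textit{Step 3: the original penalty.} Let $\mu\geq\mu_r$. By Step 1, $\prox_{\mu J}(Z+\Delta)$ has at most $rH\leq N$ non-zero entries. It therefore equals $\prox_{\mu J_N}(Z+\Delta)=x$. Hence $u\in\mu\,\partial J(x)$, and $x$ solves the original problem.

Any other solution has the same fitted values, and so the same $u$. By convexity there would then be solutions $x'\neq x$ arbitrarily close to $x$, with $x'=\prox_{\mu J}(Z+\Delta+x'-x)$. These are proximal fits, so by Step 1 they have at most $N$ non-zero entries. They would solve the flattened problem, which contradicts its uniqueness.
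\end{proof}

\subsection{Location of the cross-validated scale.}
From now on, all scales and fits refer to training samples. Let $Q(\mu)$ be the CV criterion multiplied by $(K-1)/\sigma^2$. Take two grid scales $\mu,\mu'$, with fits $x,x'$ and errors $h,h'$ in a given fold, where $\|h\|^2\leq n$. Very likely, for all such pairs, the contribution of that fold to $Q(\mu')-Q(\mu)$ is
\begin{equation}\label{eq:cv}
\|h'\|^2-\|h\|^2+O\big(\ell^C\|x'-x\|+\eta\|x'-x\|^2\big).
\end{equation}
To see this, condition on the training sample. The difference of the held-out errors, divided by $\sigma^2$, is a sum of $n/K$ independent products of two centred Gaussian variables. These have standard deviations $\|h'-h\|/\sqrt{n'}$ and $(4+\|h'+h\|^2/n')^{1/2}$, and covariance $(\|h'\|^2-\|h\|^2)/n'$. Bernstein's inequality and a union bound give (\ref{eq:cv}), since $n'=(K-1)n/K$ and $K\leq\ell^A$.

Any grid scale in $[\mu_{r_*},2]$ can play the role of $\mu$ in (\ref{eq:cv}), and is admissible. Indeed, by Lemmas \ref{lem:support} and \ref{lem:reduce}, its fits have $R\leq r_*H$ and $\|h\|_\infty\leq C\sqrt\ell$, so that $\|h\|^2\leq C\ell kH\leq n$.

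The next proof tests the optimality conditions against a sign vector, which is the noise barrier argument of \cite{Bellec2018}.

\begin{proof}[Proof of Lemma \ref{lem:cvlow}]
Put $B=3/c_0$, and let $\mu\in[1,2]$ be a grid scale. We show that $Q(\mu')>Q(\mu)$ for every admissible $\mu'<\mu_{r_*H^B}$. Replacing $\eps$ by $\eps/B$ then gives the lemma.

\textit{Step 1.} Let $r_*H^B\leq r\leq N/H$ and $r_0=\lfloor r/H\rfloor$. Rank the null groups by $\|z_G\|_\infty$. Let $\psi$ equal $\sgn(z_j)$ at the largest entry of each of the first $r_0$ groups, and zero elsewhere, so that $J(\psi)=\sum_{i\leq r_0}\tau(i,i)$. For $r_0/\ell^2\leq i\leq r_0$, Lemma \ref{lem:tail} and (\ref{eq:phi1}) give $2p\bP(\mu_r\tau(i,i))\geq ie^{\eps-o(1)}$. By (C1), the $i$th group maximum then exceeds $\mu_r\tau(i,i)+c_\eps/\sqrt\ell$. The smaller ranks lose at most $C\sqrt\ell$ each. Hence
\begin{equation}\label{eq:barrier}
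\langle z,\psi\rangle-\mu_rJ(\psi)\geq c_\eps r_0/\sqrt\ell .
\end{equation}
The same holds if $z$ is changed by at most $\eta$ in each coordinate.

\textit{Step 2: $\mu'<\mu_{N/H}$.} Take $r=N/H$. The optimality condition for (\ref{eq:std}) gives
\[
\langle\tilde z,\psi\rangle-\mu'J(\psi)\leq\langle\X h',\X\psi\rangle/n' .
\]
By admissibility, $h'$ has at most $2n$ non-zero entries. By (C3) and a union bound, every set of at most $2n$ columns of $\X$ has operator norm at most $C\sqrt{n\ell}$. So (\ref{eq:barrier}) gives $\|h'\|^2\geq c_\eps r_0/\ell^3\geq kp^{\delta/4}$ for small $\eps$. This is of larger order than $\|h\|^2$, so (\ref{eq:cv}) is positive in every fold.

\textit{Step 3: $\mu'=\mu_r$ with $r_*H^B<r\leq N/H$.} By Lemma \ref{lem:reduce}, $x'$ is a proximal fit with at most $rH$ non-zero entries. Since $Z+\Delta-x'\in\mu_r\partial J(x')$ and $\langle\theta,\psi\rangle=0$, (\ref{eq:barrier}) gives $\langle x',\psi\rangle\geq c_\eps r_0/\sqrt\ell$. Hence
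\[
\|x'_{S^c}\|^2\geq c_\eps r/(H\ell).
\]
Let $I=(S\cap\supp x')\cup\supp x$. By (\ref{eq:trueup}) and the choice of $B$, $|I|\leq\ell^Cr/H^2$. On $I$, the entries of $h$ and $h'$ are $O(\sqrt\ell)$. Outside $I$, $x$ vanishes and $x'$ is supported on null variables. So $\|h'\|^2-\|h\|^2$ and $\|x'-x\|^2$ both equal $(1+o(1))\|x'_{S^c}\|^2$. This exceeds every power of $\ell$, so (\ref{eq:cv}) is again positive in every fold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cvup}]
Let $\mu$ be a grid scale in $[\mu_{r_*/H},(1+\ell^{-2})\mu_{r_*/H}]$. We show that $Q(\mu')>Q(\mu)$ for every grid scale $\mu'\geq\mu_{r_*/H^2}$. Replacing $\eps$ by $\eps/2$ then gives the lemma. By the definition of $\mu_r$,
\begin{equation}\label{eq:gap}
\mu'-\mu\geq c_\eps\mu'/\ell .
\end{equation}

\textit{Step 1: sizes.} By Lemma \ref{lem:reduce}, the fit at any grid scale from $\mu$ upwards is a proximal fit with $R\leq r_*H$. Suppose $R\geq r_*$. Then $\Psi\leq e^{-c_\eps}R$ by (\ref{eq:phi2}), so $R\leq C_\eps(R-V)$ by Lemma \ref{lem:false}. In case (ii), $R-V\leq k\leq2dr_*$. In case (i), every selected variable has $|Z_j|>\zeta_R$, so $R-V\leq CR^{1-c_0}r_*^{c_0}$ by (\ref{eq:open}), (\ref{eq:growth}) and (C1). In both cases, $R\leq R_0:=\lceil C_\eps r_*\rceil$. Applying (\ref{eq:phi2}) at rank $R_0$ shows that $T-4/\ell\geq\zeta$, where $\zeta=\zeta_{R_0}$.

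\textit{Step 2: the null part of $x$.} A selected null variable has $|z_j|>c\sqrt\ell$. In case (ii), (C1) shows that at most $\eta k$ such variables lie in active groups, and that at most $\eta k$ groups have two entries with $|z_j|>\zeta$. By Lemma \ref{lem:false}, all but $\eta r_*$ of the selected null variables are therefore the only selected variable in their group. This is trivial in case (i). By Lemma \ref{lem:support} and (C1),
\begin{equation}\label{eq:nullpart}
\|x_{S^c}\|^2\leq\sum_j(|z_j|-\zeta)_+^2+\eta r_*\leq CR_0/\zeta^2+\eta r_*=o(r_*).
\end{equation}

\textit{Step 3: case (i).} Write $x=\prox_{\mu J_N}(Y)$ and $x'=\prox_{\mu'J_N}(Y')$, where $\|Y'-Y\|_\infty\leq\eta\mu'$. The SLOPE proximal map preserves signs and order. Its sorted magnitudes are the positive part of the decreasing isotonic regression of the sorted $|Y|$ minus the weights \citep{Bogdan2015}. Isotonic regression is monotone and commutes with adding a constant, so
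\[
|x'|_{(i)}\leq\big(|x|_{(i)}+\eta\mu'-(\mu'-\mu)v_N\big)_+ .
\]
If $j$ has rank $i$ in $|Y'|$, then $|Y|_{(i)}\leq|Y_j|+\eta\mu'$. A larger entry of $x$ is shrunk by at least as much as a smaller one, so $|x|_{(i)}\leq|x_j|+\eta\mu'$. With (\ref{eq:gap}), this gives
\begin{equation}\label{eq:shrink}
|x'_j|\leq(|x_j|-c_\eps/\sqrt\ell)_+\quad\text{for all }j.
\end{equation}
The signs agree where $x'_j\neq0$, because there $|Y_j'|>\mu'v_N$.

Consider first the smallest grid scale above $\mu_{r_*/H^2}$. Its fit has $\ell^{-C}r_*\leq R\leq R_0$, so $\Psi\geq c_\eps R$ by (\ref{eq:phi1}). By (\ref{eq:open}), (\ref{eq:growth}) and (C1), it selects at least $c_\eps R^{1-c_0}r_*^{c_0}$ active variables. This number is at most $R$, so $R\geq c_\eps r_*$, and the number itself is at least $c_\eps r_*$. By (\ref{eq:shrink}), at least $c_\eps r_*$ active variables therefore have $|x_j|\geq c_\eps/\sqrt\ell$.

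Now return to a general $\mu'$. For $j\in\supp x$, put $t_j=|x_j|-|x'_j|\geq0$ and $g_j=-h_j\sgn(x_j)$. Then
\[
\|h'\|^2-\|h\|^2=\sum_{j\in\supp x}(t_j^2+2g_jt_j).
\]
By Lemma \ref{lem:support}, $g_j\geq\zeta-|z_j|$. Call $j\in S\cap\supp x$ \textit{good} if $|z_j|\leq(1-\delta/4)\zeta$, so that $g_j\geq c\sqrt\ell$. The number of active variables with a larger $|z_j|$ has mean at most $R_0p^{-\delta/2+o(1)}$, and so is at most $\eta r_*$ by (C1). By (\ref{eq:shrink}) and the previous paragraph, the sum of $2g_jt_j$ over the good variables is at least $c_\eps r_*$. For the other variables, use $t_j^2+2g_jt_j\geq t_j^2/2-2g_j^2$. Their $g_j^2$ sum to $o(r_*)$, by (\ref{eq:nullpart}) and $\|h\|_\infty\leq C\sqrt\ell$. Hence
\[
\|h'\|^2-\|h\|^2\geq\tfrac12\|x'-x\|^2+c_\eps r_*,
\]
and (\ref{eq:cv}) is positive in every fold.

\textit{Step 4: case (ii), large $\mu'$.} Here $r_*$ is of order $k$. Lemma \ref{lem:support} gives $\|h\|_\infty\leq5\sqrt\ell$, so $\|h\|^2\leq26k\ell$ by (\ref{eq:nullpart}). It also gives
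\[
|h_j'|\geq\min\big\{|\theta_j|,\ \tfrac12\mu'\alpha\sqrt{\delta\ell}-3\sqrt\ell\big\}\quad\text{for }j\in S.
\]
Fix $C_1$ so that the second term exceeds $11\sqrt\ell$ when $\mu'>C_1$. Then take $C_*$ in Definition \ref{def:strong} large relative to $C_1$ and $d$. Neither constant depends on $\eps$. If $\mu'>C_1$, then $\|h'\|^2\geq121k\ell$, and (\ref{eq:cv}) is positive.

\textit{Step 5: case (ii), $\mu'\leq C_1$.} Let $\bar x$ and $\bar x'$ solve the proximal problems at $Z$, with scales $\mu$ and $\mu'$, over the vectors supported on $S$. We first show that
\begin{equation}\label{eq:decouple}
\|x_S-\bar x\|^2+\|x'_S-\bar x'\|^2\leq\eta k .
\end{equation}
Split $x'=x_S'+x^1+x^0$, where $x^1$ lies on the null variables of active groups and $x^0$ on the null groups. As in Step 2, $J(x^1)\leq\eta k$. The vector $x'_S$ minimises
\[
\tfrac12\|(Z+\Delta)_S-t\|^2+\mu'J(t+x^1+x^0)
\]
over $t$ supported on $S$. Let $t^\circ$ be the minimiser when $x^1+x^0$ is dropped. By the choice of $C_*$, all entries of $x'_S$ and $t^\circ$ on $S$ exceed every group norm of $x^0$ in absolute value. So $J(t+x^0)-J(t)$ takes the same value at both vectors. Adding the two strong convexity inequalities gives $\|x_S'-t^\circ\|^2\leq2\mu'J(x^1)$. Also $\|t^\circ-\bar x'\|\leq\|\Delta_S\|$. The same argument applies to $x$, which proves (\ref{eq:decouple}).

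Put $u=Z_S-\bar x$, $u'=Z_S-\bar x'$ and $F=\|\bar x-\bar x'\|=\|u'-u\|$. The subgradient inequalities give
\[
\langle u,u'-u\rangle\geq\mu\{J(\bar x)-J(\bar x')\},\qquad \langle u',u'-u\rangle\leq\mu'\{J(\bar x)-J(\bar x')\}.
\]
Subtracting shows that $J(\bar x)-J(\bar x')\geq F^2/(\mu'-\mu)$. Since $J$ is a norm, we also have $\langle u'-u,\bar x'\rangle\geq(\mu'-\mu)J(\bar x')$. The entries of $\bar x'$ are within a factor of two of those of $\theta$, and $\|\theta\|_1^2\geq\delta k\|\theta\|^2$. Hence
\[
\frac{F}{\mu'-\mu}\geq\frac{J(\bar x')}{\|\bar x'\|}\geq\frac{\alpha v_k\|\bar x'\|_1}{\|\bar x'\|}\geq c\sqrt{k\ell}.
\]
Very likely $\|z_S\|\leq2\sqrt k$. Using (\ref{eq:gap}),
\[
\|\bar x'-\theta\|^2-\|\bar x-\theta\|^2\geq2\langle u-z_S,u'-u\rangle\geq2F\Big(\frac{\mu F}{\mu'-\mu}-\|z_S\|\Big)\geq c(\mu'-\mu)k\ell\geq c_\eps k .
\]
By (\ref{eq:nullpart}) and (\ref{eq:decouple}), $\|h'\|^2-\|h\|^2\geq c_\eps k-o(k)$. As $\|x'-x\|^2\leq C_\eps k\ell$ and $k\geq p^\delta$, the error term in (\ref{eq:cv}) is $o(k)$. So (\ref{eq:cv}) is positive in every fold, which completes the proof.
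\end{proof}

\end{document}
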